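\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,booktabs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}
\newtheorem*{statement}{Statement}
\newcommand{\defeq}{\mathrel{\overset{\mathrm{def}}{=}}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof That Cyclic Cow-Path Search Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cow searches $w$ paths with a common origin for a hidden goal. The tight lower bound on its randomized
competitive ratio uses the fact that, against a certain distribution of the goal, it is optimal to visit the paths
in cyclic order. Ma and Yin~\cite{MY} recently gave a full proof of this fact. This note gives a shorter one, which
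discards the path labels and applies a single exchange argument to the step lengths. The proof takes no derivatives,
and it extends to every distribution that treats the paths alike and keeps the goal beyond distance~$1$.
\end{abstract}

\section{Introduction}

The cow-path problem asks how to search $w$ infinite paths that meet only at an origin. A goal is hidden on one of
them, and a cow leaving the origin sees it only on arrival. The competitive ratio compares the distance that the
cow walks with the distance from the origin to the goal.

For deterministic search the best ratio is $1+2w^w/(w-1)^{w-1}$; see Gal~\cite{Gal} and Baeza-Yates, Culberson and
Rawlins~\cite{BCR}. Kao, Reif and Tate~\cite{KRT} obtained a smaller ratio by randomizing, and showed that it cannot be
improved when $w=2$. Kao, Ma, Sipser and Yin~\cite{KMSY} extended the lower bound to every $w$. Their Fact~4
removes the assumption that the paths are visited cyclically. It rests on the theorem that a cyclic algorithm is
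optimal against the distribution of~\cite{KRT}.

The only complete proof of that theorem known to us is due to Ma and Yin~\cite{MY}. They show by relabelling that an
optimal algorithm always chooses a least-searched path. They then derive a first-order optimality condition, and use
it to bound from below the factor by which each step advances its path. This bound and a two-variable inequality for
the power function show that the step lengths never decrease. A tie-breaking argument produces the cyclic order, and an
appendix constructs an optimal algorithm.

This note proves the same theorem in two steps. Proposition~\ref{labels} bounds the expected ratio below by a cost that
depends only on the step lengths, so no relabelling or tie-breaking is needed. Proposition~\ref{monotone} shows that
two consecutive lengths $(u,v)$ with $u>v$ can always be improved, by replacing them with $(v,u)$, with $(u,u)$, or
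with $u$ alone. This takes the place of the first-order condition, the advance factor and the two-variable inequality.
The existence of a minimiser takes one paragraph.

We borrow from~\cite{MY} the formula for the expected ratio and the computation of the effect of a swap, and we derive
both again below. Deleting a step, and varying its length infinitesimally, also occur there. The new point is to
average a deletion with a finite lengthening, in such proportions that the average helps whenever the swap does not.
Ranking the lengths without regard to their paths is familiar from the deterministic lower bound;
see~\cite{Gal} and~\cite[Lemma~2.3]{KMSY}.

\section{Preliminaries}

The model is that of~\cite{MY}. Fix an integer $w\ge2$ and a real number $\eps>0$.

\subsection{Algorithms}\label{section-algorithms}

An \emph{algorithm} is a sequence $X=((P_t,\ell_t))_{t\ge1}$ of paths $P_t$ and lengths $\ell_t\in[1,\infty)$.
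In step $t$ the cow walks along $P_t$ to distance $\ell_t$ and comes back, unless it meets the goal, in which case it
stops. The goal will lie beyond distance $1$, so shorter steps would be useless. The algorithm is \emph{cyclic} if
$P_1,\dots,P_w$ are distinct and $P_{t+w}=P_t$ for all $t$.

The \emph{frontier} $f_t(P)$ is the largest of $1$ and the lengths of the steps taken on $P$ before step $t$. Thus the
search begins in the state $F_0$ in which all frontiers equal $1$. In~\cite{MY} it is also required that every step
advance a frontier and that all frontiers tend to infinity. We do not impose these conditions, but our optimal
algorithm will satisfy them.

\subsection{The distribution and the expected ratio}\label{section-ratio}

The goal lies on a uniformly random path, at an independent distance $h>1$ with density $\eps h^{-(1+\eps)}$. Let $H$
be the resulting measure on any one path, and put
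\[
\phi(x)\defeq\int_{(x,\infty)}\frac{dH(h)}{h}=\frac{\eps}{w(1+\eps)}\,x^{-(1+\eps)}\qquad(x\ge1).
\]
We use only that $\phi$ is continuous and decreases strictly to $0$.

If the goal is at distance $h$ on $P$, the cow walks $h$ in the successful step. It also walks $2\ell_t$ in each step $t$
that ends with the goal still hidden, that is, with $h>f_{t+1}(P)$. Divide by $h$ and integrate these nonnegative terms
one at a time. The \emph{expected competitive ratio} of $X$ comes out as $1+E(X)$, where
\begin{equation}\label{ratio}
E(X)\defeq2\sum_{t\ge1}\ell_t\sum_P\phi\bigl(f_{t+1}(P)\bigr).
\end{equation}
This is finite for the cyclic algorithm with $\ell_t=2^t$. Indeed, if $2^{j-1}<h\le2^j$, that algorithm finds the goal by
step $j+w-1$, having walked less than $2^{w+2}h$.

\subsection{Sequences, weights, and costs}

Given lengths $\ell=(\ell_t)_{t\ge1}$ in $[1,\infty)$, prepend $w$ fixed entries $\ell_{1-w}=\dots=\ell_0=1$.
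Call $\phi(\ell_i)$ the \emph{weight} of entry $i$. The total weight of the $w$ largest entries up to position $t$ is
\begin{equation}\label{Psi}
\Psi_t\defeq\min\Bigl\{\sum_{i\in I}\phi(\ell_i):\ I\subseteq\{1-w,\dots,t\},\ |I|=w\Bigr\}.
\end{equation}
The \emph{cost} of the sequence is
\[
C(\ell)\defeq\sum_{t\ge1}\ell_t\Psi_t .
\]

\section{Proposition 1: the path labels can be discarded}

\begin{proposition}[lengths only]\label{labels}
If algorithm $X$ has step lengths $\ell$, then $E(X)\ge2C(\ell)$. Equality holds if $X$ is cyclic and $\ell$ is
nondecreasing.
\end{proposition}

\begin{proof}
Let each prepended entry stand for the initial frontier of one path. The $w$ frontiers after step $t$ are then entries
at $w$ different positions up to $t$, so the inner sum in~\eqref{ratio} is at least $\Psi_t$. If $X$ is cyclic and $\ell$
is nondecreasing, these frontiers are $\ell_{t-w+1},\dots,\ell_t$, which are the $w$ largest entries so far.
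\end{proof}

In particular, the infimum of $C$ is finite.

\section{Proposition 2: a sequence of least cost is nondecreasing}

The idea is as follows. Suppose that a step of length $u$ is followed by a shorter step, which advances a frontier from
$b$ to $v$. As in Smith's rule for scheduling~\cite{Smith}, swapping the two lengths pays if advancing that frontier to
$v$ removes more weight per unit of travel than advancing it to $u$. If it does not, the cow can replace the second step
by a gamble: go to $u$ with probability $v/u$, and otherwise skip the step. On average it walks just as far and removes
at least as much weight.

\begin{proposition}[monotonicity]\label{monotone}
If $\ell$ minimises $C$, then $\ell_t\ge\ell_{t-1}$ and $\ell_t>\ell_{t-w}$ for every $t\ge1$.
\end{proposition}

\begin{proof}
Fix $t\ge1$. Put $u\defeq\ell_{t-1}$ and $v\defeq\ell_t$, and let $b$ be the $w$th largest entry before position $t$.
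Let $G(z)$ be the value of the tail $\sum_{j>t}\ell_j\Psi_j$ when the weight of entry $t$ is replaced by $z\ge0$.
By~\eqref{Psi}, each $\Psi_j$ is a minimum of nondecreasing affine functions of $z$, so $G$ is nondecreasing and concave.

The tail of $\ell$ itself is $G(\phi(v))<\infty$. Deleting entry $t$ changes it to $G(\phi(b))$: an entry of weight
$\phi(b)$ at position $t$ is never needed in~\eqref{Psi}, because $w$ earlier entries weigh no more. If
$\phi(v)\ge\phi(b)$, the deletion would save $v\Psi_t>0$ without increasing the tail. Hence $\phi(v)<\phi(b)$, and so
$v>b$.

Suppose that $u>v$; in particular $t\ge2$. Since $u>b$, the $w$ largest entries before position $t$ are $u$, $b$, and
$w-2$ others, whose total weight we call $R$. We compare $\ell$ with three sequences that differ from it only in the
block $(u,v)$ at positions $t-1$ and $t$. The terms of $C$ before the block are the same for all four, and the
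remaining terms are these:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{lccc}
\toprule
\text{block}&\text{first step}&\text{second step}&\text{tail}\\
\midrule
(u,v)&u[R+\phi(b)+\phi(u)]&v[R+\phi(u)+\phi(v)]&G(\phi(v))\\
(v,u)&v[R+\phi(b)+\phi(v)]&u[R+\phi(u)+\phi(v)]&G(\phi(v))\\
(u,u)&u[R+\phi(b)+\phi(u)]&u[R+\phi(u)+\phi(u)]&G(\phi(u))\\
(u)  &u[R+\phi(b)+\phi(u)]&0&G(\phi(b))\\
\bottomrule
\end{array}
\]
Write $C_{uv}$, $C_{vu}$, $C_{uu}$, $C_u$ for the row sums, and put $\lambda\defeq v/u\in(0,1)$. By minimality,
\[
0\le C_{vu}-C_{uv}=v[\phi(b)-\phi(u)]-u[\phi(b)-\phi(v)].
\]
Dividing by $u$ gives
\begin{equation}\label{swap}
\lambda\phi(u)+(1-\lambda)\phi(b)\le\phi(v).
\end{equation}
Since $G$ is concave and nondecreasing, $\lambda G(\phi(u))+(1-\lambda)G(\phi(b))\le G(\phi(v))$. Together with
$\lambda u=v$, this yields
\begin{equation}\label{average}
\lambda C_{uu}+(1-\lambda)C_u-C_{uv}\le v[\phi(u)-\phi(v)]<0.
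\end{equation}
So $C_{uu}$ or $C_u$ is smaller than $C_{uv}$, a contradiction.

Thus $\ell$ is nondecreasing. It follows that $b=\ell_{t-w}$, and $v>b$ is the second assertion.
\end{proof}

\section{Main result}

\begin{theorem}[Ma and Yin~\cite{MY}]
For every $w\ge2$ and $\eps>0$, some cyclic algorithm minimises the expected competitive ratio among all algorithms that
start in the state $F_0$.
\end{theorem}

\begin{proof}
By compactness, $C$ has a minimiser $\ell$ (Appendix~\ref{section-existence}). It is nondecreasing by
Proposition~\ref{monotone}. Let $Y$ be a cyclic algorithm with step lengths $\ell$. For any algorithm $X$, with step
lengths $\ell'$, Proposition~\ref{labels} gives
\[
E(Y)=2C(\ell)\le2C(\ell')\le E(X).
\]
So $Y$ is optimal. It also meets the two further conditions mentioned in Section~\ref{section-algorithms}. Every step
advances a frontier because $\ell_t>\ell_{t-w}$, and all frontiers tend to infinity because the series~\eqref{ratio}
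converges.
\end{proof}

\section{Discussion}

Schuierer~\cite{Schuierer} gave another proof of the randomized lower bound, using a distribution truncated at a
distance $D$. Ma and Yin~\cite[Section~7]{MY} report that this proof assumes cyclic order, and they ask whether the
assumption can be justified for his distribution. Their own method needs $\phi$ to be positive, smooth and strictly
decreasing. (The abstract of an earlier report~\cite{Report} announces that some optimal randomized strategy is cyclic;
we have not seen its text.)

The exchange in Proposition~\ref{monotone} does not depend on the shape of $\phi$. Appendix~\ref{section-general} records
the small changes needed when $\phi$ has jumps, flat stretches or zeros. It answers the question in the same sense as the
theorem above: under a truncated distribution, too, some cyclic algorithm is optimal. The proof of the theorem does not
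use that appendix.

\appendix

\section{Existence of a sequence of least cost}\label{section-existence}

Existence proofs for optimal searches on a line go back to Beck~\cite{Beck}, and~\cite{MY} uses a diagonal compactness
argument. Allowing infinite entries spares us any a priori bound on the step lengths.

\begin{statement}
The cost $C$ attains its minimum on $[1,\infty)^{\mathbb N}$.
\end{statement}

\begin{proof}
Put $\phi(\infty)=0$. On the compact product space $[1,\infty]^{\mathbb N}$, the functions
\[
C_N(\ell)\defeq\sum_{t=1}^N\min(\ell_t,N)\,\Psi_t
\]
are continuous. Their supremum over $N$ extends $C$ and is lower semicontinuous, so it attains its minimum, which is
finite. Suppose that a minimiser has an infinite entry, the first being at position $t$. As $w\ge2$, every set $I$
in~\eqref{Psi} includes a finite entry, so $\Psi_t>0$. Then $C_N\ge N\Psi_t$ for all $N\ge t$, contradicting the
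finiteness of the minimum.
\end{proof}

\section{Other distributions}\label{section-general}

We keep the path of the goal uniform and independent of its distance. If the distance is bounded, a search may be over
after finitely many steps. We pad such a search with steps that are never executed.

\begin{statement}
For every distribution of the distance on $(1,\infty)$, some cyclic algorithm with nondecreasing step lengths minimises
the expected competitive ratio. If the distribution is concentrated on $(1,D]$ with $D<\infty$, and has a density
bounded away from $0$ near $D$, then this algorithm searches every path to $D$ in finitely many steps.
\end{statement}

\begin{proof}
Define $\phi$ by the integral in Section~\ref{section-ratio}. It is nonincreasing and right-continuous, hence lower
semicontinuous, and it tends to $0$. Formula~\eqref{ratio}, the bound for $\ell_t=2^t$ and Proposition~\ref{labels}
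hold as before.

Let $D\in(1,\infty]$ be the least point at which $\phi$ vanishes. Lowering all entries above $D$ to $D$ does not increase
$C$, so we may minimise over $[1,D]^{\mathbb N}$. The functions $C_N$ are lower semicontinuous, which is enough for
Appendix~\ref{section-existence} to give a minimiser $\ell$ with finite entries. If some $\Psi_T$ vanishes, take the
least such $T$. Then $\ell_T=D$, and we reset all later entries to $D$ at no cost. We may therefore assume that
$\Psi_t>0$ whenever $\ell_t<D$.

Suppose that $u=\ell_{t-1}>v=\ell_t$, and follow the proof of Proposition~\ref{monotone}. Since $v<D$, we have
$\Psi_t>0$, so the deletion argument again gives $\phi(v)<\phi(b)$ and $v>b$. The table and~\eqref{swap} are unchanged.
Now~\eqref{swap} and $\phi(v)<\phi(b)$ force $\phi(u)<\phi(v)$, so~\eqref{average} is again a contradiction. Thus $\ell$ is
nondecreasing, and by Proposition~\ref{labels} a cyclic algorithm with these lengths is optimal.

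Under the last hypothesis there is a $c>0$ with $\phi(x)\ge c(D-x)$ on $[1,D]$. Suppose that $\ell_t<D$ for all $t$.
Raising one entry $\ell_t$ to $D$ increases no other term of $C$, and it changes term $t$ by
\[
D[\Psi_t-\phi(\ell_t)]-\ell_t\Psi_t\le(D-\ell_t)(\Psi_t-cD).
\]
This is negative for large $t$, because $C(\ell)<\infty$ implies $\Psi_t\to0$. That contradicts minimality, so some
entry equals $D$, and then so do all later entries.
\end{proof}

For search on a line, finite termination under such a hypothesis is known; see, for example,
\cite[Proposition~5]{Heinonen}.

\end{document}
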